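\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Learning the optimal target distribution in the accelerated weight histogram algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated weight histogram (AWH) algorithm learns the weights that make an extended ensemble follow a target distribution, but the target itself is chosen by hand or by heuristic rules. In this paper the optimal target is characterized and learned. For reversible, uniformly mixing samplers, the asymptotic variance of estimated free energy differences is bounded by a convex function $2R$ of the target, and an AWH algorithm that also updates its target attains the bound $2\min R$ up to an arbitrarily small error. For lazy chains on a finite space, started from free energies that are correct within a constant, the time needed is polynomial in the relaxation time of the flat ensemble and in the size parameters of the model. For overdamped Langevin dynamics on a compact manifold, $2\min R$ is the exact local minimax risk among equilibrium methods that do not evaluate the parameter-independent part of the energy. Finally, for narrow umbrella windows on a periodic reaction coordinate of dimension $d\ge2$, the target that minimizes the worst-case variance is found to leading order. It is the Riemann metric target proposed by Lindahl, Lidmar and Hess when the diffusion matrix of the reaction coordinate is a function of that coordinate alone and, for $d\geq 3$, the windows have the shape of this matrix. In that case nonequilibrium feedback gives no improvement either.
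\end{abstract}

\section{Introduction}

Let $\{p_\lambda,\lambda\in\cL\}$ be Gibbs measures on a state space $\cX$, with densities
\[
 p_\lambda(x)=\exp\{-E(x,\lambda)+F(\lambda)\}
\]
with respect to a reference measure $\nu$. The energy $E$ is given, and the task is to estimate differences of the free energy $F$. Extended ensemble methods, such as simulated tempering \cite{MP} and infinite swapping \cite{DLPD}, let the parameter $\lambda$ change during the simulation, so that parameters at which the dynamics is fast assist those at which it is slow.

The accelerated weight histogram (AWH) algorithm \cite{Lid,LLH14} adjusts a bias on $\cL$ until the parameter follows a target distribution $\rho$. Hult and Wu \cite{HW} proved almost sure convergence of its projected version for a given $\rho$. Related recursions and their asymptotic variances are studied in \cite{Tan,TSS}. In \cite{HW} it is also argued that optimal designs are too hard to calculate in complex models and will have to be learned during the simulation. Once the bias has been learned, the main design parameter that remains is $\rho$. Three questions arise. Can the best target be learned? Can some other method do better than AWH with that target? What does the best target look like?

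The targets used in practice come from local arguments. Along a path of parameters, one maximizes a diffusive current \cite{THT} or equalizes thermodynamic length \cite{She,SC}; see \cite{GM} for the statistical counterpart. For several parameters, Lindahl, Lidmar and Hess \cite{LLH18} proposed the target $\rho\propto\sqrt{\det g}$, where the metric $g$ describes the local inverse diffusion. This choice is invariant under changes of coordinates, but we know of no proof that it is optimal. Times Square sampling \cite{TSS} converges for targets that are prescribed functions of equilibrium averages, and leaves the optimal choice open. For independent samples from two states, the error of Bennett's method is convex in the allocation \cite{HT}. Error bounds for given designs are proved in \cite{LSW,Mic}. Closest to the present work, Chak, Leli\`evre, Stoltz and Vaes \cite{CLSV} minimize the asymptotic variance of Langevin importance sampling over a static biasing potential, explicitly in dimension one, and otherwise by solving Poisson equations on the state space. An optimal variance within the class of splitting methods is found in \cite{WAS}.

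In this paper the three questions are answered as follows.
\begin{enumerate}
\item For reversible kernels the variance of AWH is bounded by $2R(\rho)$, where $R$ is convex. The gradient of $R$ is a time correlation involving the difference between the weight histogram and the histogram of visits, so no equation on $\cX$ has to be solved. An AWH algorithm that uses it attains $2R_*=2\min R$ up to an explicit error (Theorem \ref{thm:learn}). For lazy chains on a finite space, and an initial guess of $F$ with bounded error, this takes polynomial time if the flat ensemble relaxes in polynomial time. The individual kernels need not mix at all (Corollary \ref{cor:poly}).

\item For overdamped Langevin dynamics on a compact manifold, $2R_*$ is the least local asymptotic minimax risk of any equilibrium method, and AWH with a learned target and frequent parameter updates attains it (Theorem \ref{thm:eff}). Thus replica exchange, infinite swapping, nonreversible parameter updates and any form of post-processing cannot improve on it. For chains on a finite space with holding probability at least $\alpha$, the lower bound is $2\alpha R_*$ (Proposition \ref{prop:finite}).

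\item For narrow umbrella windows on a periodic reaction coordinate $\xi$ of dimension $d\ge2$, the target that minimizes the worst-case variance is explicit to leading order (Theorem \ref{thm:narrow}). For $d=2$ it is proportional to the conditional mean of $(\det D)^{-1/2}$ given $\xi$, where $D$ is the diffusion matrix of $\xi$. If $D=g(\xi)^{-1}$, and for $d\ge3$ the windows have shape $g^{-1}$, the rule $\rho\propto\sqrt{\det g}$ is optimal even among nonequilibrium methods with feedback (Corollary \ref{cor:riemann}). In contrast, for tempering the thermodynamic length rule can lose an exponential factor (Proposition \ref{prop:example}).
\end{enumerate}

The lower bounds concern methods that may use the energy differences $E(x,\lambda)-E(x,\sigma)$ and the whole trajectory, but not the part of the energy common to all parameters. This is the dynamical version of the model of Kong et al.\ \cite{Kong}. It covers the histogram and reweighting estimators, but not estimators based on the total force. The exponents in the polynomial bounds are large and have not been optimized.

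Several tools are classical. The convexity of $R$ is the convexity of effective resistance in the conductances \cite{GBS}. The target update is the Frank--Wolfe step \cite{FW}, used for experimental design by Wynn \cite{Wynn}. The gradient estimate is of likelihood ratio type \cite{Gly}. The lower bounds use the van Trees inequality \cite{GL}, and are related to the efficiency of ergodic averages for a single Markov chain \cite{GW}.

The remainder is arranged as follows. Section \ref{sec:alg} formulates the design problem and the algorithm, and Section \ref{sec:learn} proves that the optimal target is learned. Section \ref{sec:eff} contains the lower bounds and Section \ref{sec:narrow} the explicit targets. Two known inequalities are recalled in the Appendix.

\section{The Accelerated Weight Histogram Algorithm with a Learned Target}\label{sec:alg}

Let $\cX$ be a measurable space, let $\cL$ have $K\ge2$ elements, and let $E$ be real valued. For each $\lambda$, let $q_\lambda$ be a Markov kernel that is reversible with respect to $p_\lambda$. A design parameter $\theta\in\bR^{\cL}$ defines the weights
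\[
 w(\lambda|x)=\frac{e^{\theta(\lambda)-E(x,\lambda)}}{\sum_\sigma e^{\theta(\sigma)-E(x,\sigma)}} .
\]
One step of the Gibbs sampler draws $\Lambda_j$ from $w(\cdot|X_j)$ and then $X_{j+1}$ from $q_{\Lambda_j}(X_j,\cdot)$. Let $r$ be the probability vector proportional to $e^{\theta-F}$, and put $p_r=\sum_\lambda r(\lambda)p_\lambda$. Then $w(\lambda|x)=r(\lambda)p_\lambda(x)/p_r(x)$, and the kernel $P_r$ of $\{X_j\}$ satisfies
\begin{equation}\label{eq:edge}
 p_r(dx)P_r(x,dy)=\sum_\lambda r(\lambda)\,p_\lambda(dx)q_\lambda(x,dy).
\end{equation}
In particular $P_r$ is reversible with respect to $p_r$.

A kernel $P$ is said to have mixing time at most $m$ if $\|P^m(x,\cdot)-P^m(y,\cdot)\|_{TV}\le1/2$ for all $x,y$. Then every bounded $\varphi$ with stationary mean zero satisfies
\begin{equation}\label{eq:decay}
 \|P^k\varphi\|_\infty\le 2^{1-\lfloor k/m\rfloor}\|\varphi\|_\infty .
\end{equation}

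\subsection{The design problem}

The quantity to be estimated is
\[
 \Psi=\sum_\lambda a(\lambda)F(\lambda),\qquad a(\lambda)\in\bR^J,\quad \sum_\lambda a(\lambda)=0,
\]
and errors are measured in the Euclidean norm. This covers a single difference, as well as any weighted sum of squared errors of differences. For bounded $h:\cX\to\bR^J$ put
\[
 s(h)=\sum_\lambda a(\lambda)\cdot p_\lambda(h),\qquad
 \cE_\lambda(h)=\frac12\iint|h(x)-h(y)|^2p_\lambda(dx)q_\lambda(x,dy).
\]
By \eqref{eq:edge} the Dirichlet form of $P_r$ is $\cE_r=\sum_\lambda r(\lambda)\cE_\lambda$. With $0/0=0$, define
\begin{equation}\label{eq:R}
 R(r)=\sup_h\{2s(h)-\cE_r(h)\}=\sup_h\frac{s(h)^2}{\cE_r(h)},\qquad R_*=\min_rR(r).
\end{equation}
If $r>0$ and $P_r$ has a finite mixing time, let
\[
 \varphi_r(x)=\sum_\lambda a(\lambda)\frac{w(\lambda|x)}{r(\lambda)},\qquad
 h_r=\sum_{k\ge0}P_r^k\varphi_r,\qquad \Gamma_r(\lambda)=\cE_\lambda(h_r).
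\]
The series converges because $p_r(\varphi_r)=\sum_\lambda a(\lambda)=0$. The following lemma shows that $-\Gamma_r$ is the gradient of $R$.

\begin{lemma}\label{lem:R}
The function $R$ is convex, $R(r')\le R(r)/c$ whenever $r'\ge cr$, and
\begin{equation}\label{eq:dual}
 R_*=\sup_h\frac{s(h)^2}{\max_\lambda\cE_\lambda(h)} .
\end{equation}
If $r,r'>0$ and $P_r$ has a finite mixing time, then $R(r)=s(h_r)=\cE_r(h_r)$,
\begin{equation}\label{eq:taylor}
 0\le R(r')-\Big[2R(r)-\sum_\lambda r'(\lambda)\Gamma_r(\lambda)\Big]
 \le\sum_\lambda\frac{(r'(\lambda)-r(\lambda))^2}{r'(\lambda)}\Gamma_r(\lambda),
\end{equation}
and
\begin{equation}\label{eq:var}
 p_r\big(P_r|h_r|^2-|P_rh_r|^2\big)=2R(r)-p_r(|\varphi_r|^2)\le 2R(r).
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from the two expressions in \eqref{eq:R}. The function $2s(h)-\cE_r(h)$ is concave in $h$ and affine in $r$, and the simplex is compact. The minimax theorem \cite{Fan} therefore gives $R_*=\sup_h\{2s(h)-\max_\lambda\cE_\lambda(h)\}$. Optimizing the scale of $h$ gives \eqref{eq:dual}.

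Since $(I-P_r)h_r=\varphi_r$, we have $s(g)=p_r(\varphi_r\cdot g)=\cE_r(h_r,g)$ for all bounded $g$. Hence
\begin{align*}
 2s(h_r+g)-\cE_{r'}(h_r+g)={}&2s(h_r)-\cE_{r'}(h_r)\\
 &+\sum_\lambda\big[2(r-r')(\lambda)\cE_\lambda(h_r,g)-r'(\lambda)\cE_\lambda(g)\big].
\end{align*}
The choice $r'=r$ shows that $R(r)=s(h_r)=\cE_r(h_r)$. For general $r'$, the choice $g=0$ gives the lower bound in \eqref{eq:taylor}, and the Cauchy--Schwarz inequality in each summand gives the upper bound. Finally, \eqref{eq:var} follows from $P_rh_r=h_r-\varphi_r$.
\end{proof}

\subsection{The algorithm}

For a lag $\ell$ and a function $\varphi:\cX\to\bR^J$, a trajectory of the Gibbs sampler defines
\begin{align*}
 Z_j(\lambda;\varphi)=\Big(\sum_{i=0}^{\ell}\varphi(X_{j-i})\Big)\cdot
 \Big(&w(\lambda|X_j)\varphi(X_j)\\
 &+\big(w(\lambda|X_j)-1_{\{\Lambda_j=\lambda\}}\big)\sum_{i=1}^{\ell}\varphi(X_{j+i})\Big).
\end{align*}
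The factor $w(\lambda|X_j)-1_{\{\Lambda_j=\lambda\}}$ is the increment of the weight histogram minus that of the histogram of visits.

\medskip\noindent\textbf{Algorithm 1.} The input is an integer $N$, a number $\eta\in(0,1)$, an initial state, and an initial guess $f_0$ of $F$. Put $N_I=N^3$, $\ell=\lceil N^{1/4}\rceil$ and $\rho_1\equiv1/K$. For $n=1,\dots,N$:
\begin{enumerate}
\item From the current state, run a block of $N_I$ steps of the Gibbs sampler with $\theta=f_{n-1}+\log\rho_n$. Denote its weights by $w_n$ and its states by $X_{n,0},\dots,X_{n,N_I}$.
\item Form the weight histogram $W_n(\lambda)=\sum_{j<N_I}w_n(\lambda|X_{n,j})$ and set
\[
 f_n(\lambda)=f_{n-1}(\lambda)-\log\frac{(n-1)N_I\rho_n(\lambda)+W_n(\lambda)}{nN_I\rho_n(\lambda)} .
\]
\item Let $\hat\varphi_n=\sum_\lambda a(\lambda)w_n(\lambda|\cdot)/\rho_n(\lambda)$. Let $\bar Z_n(\lambda;\varphi)$ be the average of $Z_j(\lambda;\varphi)$ over $\ell\le j\le N_I-\ell$ in this block, and set $\hat\Gamma_n(\lambda)=\bar Z_n(\lambda;\hat\varphi_n)/\rho_n(\lambda)$.
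\item Choose a maximizer $\lambda_n$ of $\hat\Gamma_n$ and set
\[
 \rho_{n+1}=\frac{n\rho_n+\rho_n^+}{n+1},\qquad \rho_n^+(\lambda)=\frac{\eta}{K}+(1-\eta)1_{\{\lambda=\lambda_n\}} .
\]
\end{enumerate}
The output is $\hat\Psi=\sum_\lambda a(\lambda)f_N(\lambda)$, and the total number of steps is $T=N^4$.

\medskip
If the target is frozen at some $\rho$, Steps 1 and 2 are the AWH algorithm of \cite{HW} without projection. The updates use the energy only through the weights.

\section{Convergence to the Optimal Target}\label{sec:learn}

By rescaling $\Psi$, assume in this section that $\sum_\lambda|a(\lambda)|\le2$. Put
\[
 b=\max_\lambda(f_0-F)(\lambda)-\min_\lambda(f_0-F)(\lambda),\qquad \kappa=\frac{2Ke^b}{\eta}.
\]
Assume that $P_r$ has mixing time at most $m$ for every $r\ge1/\kappa$, and write $M=\kappa m$. The letter $C$ denotes absolute constants, and $N\ge C_0M^8$ for a sufficiently large absolute constant $C_0$. For $r\geq1/\kappa$, \eqref{eq:decay} gives
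\begin{equation}\label{eq:crude}
 \|\varphi_r\|_\infty\le2\kappa,\qquad\|h_r\|_\infty\le8M,\qquad R(r)\le\max_\lambda\Gamma_r(\lambda)\le CM^2 .
\end{equation}

\subsection{Identification of the gradient}

\begin{lemma}\label{lem:grad}
For the stationary Gibbs sampler with $r\ge1/\kappa$,
\[
 \big|r(\lambda)^{-1}\bE Z_j(\lambda;\varphi_r)-\Gamma_r(\lambda)\big|\le CM^22^{-\ell/m}.
\]
\end{lemma}

\begin{proof}
Put $h^{(k)}=\sum_{i=0}^kP_r^i\varphi_r$. By reversibility and the Markov property, the first factor of $Z_j$ has conditional mean $h^{(\ell)}(X_j)$ given $X_j,\Lambda_j,X_{j+1},\dots$. The sum over the future has conditional mean $h^{(\ell-1)}(X_{j+1})$ given the history up to $X_{j+1}$. Since $\varphi_r+P_rh^{(\ell-1)}=h^{(\ell)}$, it follows that
\begin{align*}
 \bE Z_j(\lambda;\varphi_r)&=\bE\Big[h^{(\ell)}(X_j)\cdot\big(w(\lambda|X_j)h^{(\ell)}(X_j)-1_{\{\Lambda_j=\lambda\}}h^{(\ell-1)}(X_{j+1})\big)\Big]\\
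 &=r(\lambda)\,p_\lambda\big(h^{(\ell)}\cdot(h^{(\ell)}-q_\lambda h^{(\ell-1)})\big).
\end{align*}
By \eqref{eq:decay}, both truncated sums are uniformly within $CM2^{-\ell/m}$ of $h_r$. It remains to note that $p_\lambda(h_r\cdot(h_r-q_\lambda h_r))=\Gamma_r(\lambda)$.
\end{proof}

\subsection{Control of the iterates}

Put $z_n=e^{F-f_n}$ and $c_n=(\sum_\lambda\rho_n(\lambda)/z_{n-1}(\lambda))^{-1}$. The stationary law of the parameter in block $n$ is $r_n=c_n\rho_n/z_{n-1}$. With
\[
 e_n(\lambda)=\frac{W_n(\lambda)}{N_Ir_n(\lambda)}-1,
\]
Step 2 reads $nz_n=(n-1)z_{n-1}+c_n(1+e_n)$. Thus
\begin{equation}\label{eq:iis}
 z_n(\lambda)=\frac1n\sum_{k=1}^nc_k(1+e_k(\lambda)),
\end{equation}
which is the iterated importance sampling representation of \cite{TSS}.

Let $\delta=N^{-5/4}$. Call block $n$ good if $r_n\ge1/\kappa$ and, for every $\lambda$, we have $|e_n(\lambda)|\le\delta$ and $\bar Z_n(\lambda;\varphi_{r_n})$ is within $\kappa^2\ell^3\delta$ of its stationary mean. Let $\Omega_n$ be the event that the first $n$ blocks are good, with $\Omega_0$ the whole space.

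\begin{lemma}\label{lem:good}
On $\Omega_{n-1}$ we have $r_n\ge1/\kappa$ and, if $n\ge2$, $|r_n/\rho_n-1|\le3\delta$. Moreover $\bP(\Omega_N^c)\le Ce^{-N^{1/4}/C}$, and on $\Omega_N$
\begin{equation}\label{eq:lin}
 \Big|\hat\Psi-\Psi+\frac1T\sum_{n=1}^N\sum_{j<N_I}\varphi_{r_n}(X_{n,j})\Big|\le C\delta^2\log N .
\end{equation}
\end{lemma}

\begin{proof}
Every $\rho_n$ is at least $\eta/K$, so $r_1\ge e^{-b}\rho_1\ge1/\kappa$. Put $\bar c_n=n^{-1}\sum_{k\le n}c_k$. On $\Omega_n$, \eqref{eq:iis} gives $z_n=\bar c_n(1+\bar e_n)$, where
\[
 \bar e_n=\frac1{n\bar c_n}\sum_{k\le n}c_ke_k,\qquad|\bar e_n|\le\delta.
\]
As a harmonic mean of $z_n$, the number $c_{n+1}$ also lies between $(1-\delta)\bar c_n$ and $(1+\delta)\bar c_n$. Hence $|r_{n+1}/\rho_{n+1}-1|\le3\delta$, and $r_{n+1}\ge\eta/(2K)\ge1/\kappa$.

Condition on the first $n-1$ blocks, on $\Omega_{n-1}$. The function $w_n(\lambda|\cdot)/r_n(\lambda)$ has stationary mean one and is bounded by $\kappa$. Since $N_I\delta^2=N^{1/2}$, Lemma \ref{lem:hoeff} bounds the probability that $|e_n(\lambda)|>\delta$ by $C\exp(-N^{1/2}/(CM^2))$. The variable $Z_j(\lambda;\varphi_{r_n})$ is bounded by $C\kappa^2\ell^2$. It is a function of the stretch of trajectory from time $j-\ell$ to time $j+\ell$, and these stretches form a Markov chain with mixing time at most $m+2\ell\le3\ell$. By the same lemma, the condition on $\bar Z_n(\lambda;\varphi_{r_n})$ fails with probability at most $C\exp(-N^{1/2}/C)$. A union bound over $n$ and $\lambda$ gives the estimate of $\bP(\Omega_N^c)$, because $M^2\le N^{1/4}$ and $K\le N$.

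On $\Omega_N$ we have $|\bar c_{n+1}/\bar c_n-1|\le\delta/(n+1)$, so $c_k/\bar c_N=1+O(\delta\log N)$ for all $k\le N$. Since the $a(\lambda)$ sum to zero,
\[
 \hat\Psi-\Psi=-\sum_\lambda a(\lambda)\log(1+\bar e_N(\lambda))
 =-\frac1N\sum_{n=1}^N\sum_\lambda a(\lambda)e_n(\lambda)+O(\delta^2\log N).
\]
The inner sum equals $N_I^{-1}\sum_{j<N_I}\varphi_{r_n}(X_{n,j})$, which proves \eqref{eq:lin}.
\end{proof}

\begin{lemma}\label{lem:fw}
For $1\le n\le N$, on $\Omega_{n-1}$,
\[
 R(\rho_n)\le\frac{R_*}{1-\eta}+CM^3\Big(N^{-1/2}+\frac{\log N}n\Big).
\]
\end{lemma}

\begin{proof}
For $n=1,2$ use \eqref{eq:crude}. Now let $n\ge2$ and work on $\Omega_n$. By Lemma \ref{lem:good}, $\|\hat\varphi_n-\varphi_{r_n}\|_\infty\le6\kappa\delta$, so replacing $\varphi_{r_n}$ by $\hat\varphi_n$ changes $\bar Z_n$ by at most $C\kappa^2\ell^2\delta$. Together with Lemma \ref{lem:grad} and $\ell/m\ge N^{1/8}$, this gives
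\begin{equation}\label{eq:graderr}
 \max_\lambda|\hat\Gamma_n(\lambda)-\Gamma_{r_n}(\lambda)|\le C\kappa^3\ell^3\delta+CM^2(2^{-\ell/m}+\delta)\le CM^3N^{-1/2}.
\end{equation}
Let $L_n(\rho)=2R(r_n)-\sum_\lambda\rho(\lambda)\Gamma_{r_n}(\lambda)$. By \eqref{eq:taylor} this affine function lies below $R$ on the set $\mathcal S$ of targets with $\rho\ge\eta/K$. Mixing an optimal target with the uniform one shows that $\min_{\mathcal S}R\le R_*/(1-\eta)$. Since $\rho_n^+$ maximizes $\sum_\lambda\rho(\lambda)\hat\Gamma_n(\lambda)$ over $\mathcal S$, \eqref{eq:graderr} yields
\[
 L_n(\rho_n^+)\le\frac{R_*}{1-\eta}+CM^3N^{-1/2}.
\]
Further, $\|\rho_{n+1}-r_n\|_1\le2/(n+1)+3\delta\le5/n$. The upper bound in \eqref{eq:taylor} thus gives $R(\rho_{n+1})\le L_n(\rho_{n+1})+CM^3/n^2$. As $L_n$ is affine and $L_n(\rho_n)\le R(\rho_n)$,
\[
 (n+1)R(\rho_{n+1})\le nR(\rho_n)+\frac{R_*}{1-\eta}+CM^3\Big(N^{-1/2}+\frac1n\Big).
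\]
Summation over $n$ completes the proof.
\end{proof}

\subsection{Convergence of the target and of the estimates}

\begin{theorem}\label{thm:learn}
Let $\sum_\lambda|a(\lambda)|\le2$, and suppose that $P_r$ has mixing time at most $m$ for all $r\ge1/\kappa$. There is an absolute constant $C$ such that the following holds for Algorithm 1, from any initial state, when $N\ge C(\kappa m)^8$. There is an event $\Omega$ of probability at least $1-Ce^{-N^{1/4}/C}$ on which
\[
 R(\rho_N)\le\frac{R_*}{1-\eta}+\frac{C(\kappa m)^3}{\sqrt N},
\]
and
\begin{equation}\label{eq:main}
 T\,\bE\big[|\hat\Psi-\Psi|^21_\Omega\big]\le\frac{2R_*}{1-\eta}+\frac{C(\kappa m)^3\log N}{\sqrt N}.
\end{equation}
If $|E(x,\lambda)-E(x,\sigma)|\le B$ for all $x,\lambda,\sigma$, the indicator can be removed at the cost of adding $CB^2/N$. If the target is frozen at some $\rho\ge\eta/K$, the same bounds hold with $R(\rho)$ in place of $R_*/(1-\eta)$.
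\end{theorem}

\begin{proof}
Take $\Omega=\Omega_N$. The bound on $R(\rho_N)$ is contained in Lemma \ref{lem:fw}. On $\Omega_{n-1}$, write $h=h_{r_n}$ and $P=P_{r_n}$. Then
\begin{gather*}
 \sum_{j<N_I}\varphi_{r_n}(X_{n,j})=Y_n+h(X_{n,0})-h(X_{n,N_I}),\\
 Y_n=\sum_{j<N_I}\big[h(X_{n,j+1})-Ph(X_{n,j})\big].
\end{gather*}
Put $Y_n=0$ outside $\Omega_{n-1}$. Given the earlier blocks, $Y_n$ has mean zero. By \eqref{eq:var}, and \eqref{eq:decay} applied to $P|h|^2-|Ph|^2$, its conditional second moment on $\Omega_{n-1}$ is at most $2N_IR(r_n)+CM^3$. We have $R(r_1)\le CM^2$, and $R(r_n)\le R(\rho_n)/(1-3\delta)$ on $\Omega_{n-1}$ for $n\ge2$. Lemma \ref{lem:fw} and orthogonality therefore give
\[
 \frac1T\,\bE\Big|\sum_{n=1}^NY_n\Big|^2\le\frac{2R_*}{1-\eta}+CM^3N^{-1/2}.
\]
By \eqref{eq:lin}, on $\Omega$ the variable $\sqrt T(\hat\Psi-\Psi)$ differs from $-T^{-1/2}\sum_nY_n$ by at most
\[
 CMN/\sqrt T+C\sqrt T\delta^2\log N=C\big(M/N+N^{-1/2}\log N\big).
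\]
Since $R_*\le CM^2$, the triangle inequality in $L^2$ gives \eqref{eq:main}.

If the energy differences are bounded by $B$, then $p_\lambda/p_\sigma\le e^{2B}$. Because $1+e_k(\lambda)$ is an average of values of $p_\lambda/p_{r_k}$, \eqref{eq:iis} implies that $z_N(\lambda)/z_N(\sigma)\le e^{2B}$ always. Hence $|\hat\Psi-\Psi|\le4B$, and $16B^2T\,\bP(\Omega^c)\le CB^2/N$. For a frozen target the proof is the same, and Lemma \ref{lem:fw} is not needed.
\end{proof}

Only mixtures enter the assumption of the theorem. It is therefore enough to control a single chain.

\begin{corollary}\label{cor:poly}
Let $\cX$ be finite, $q_\lambda(x,x)\ge1/2$ for all $x,\lambda$, and $\sum_\lambda|a(\lambda)|\le2$. Let $t_{\rm rel}$ be the relaxation time and $\bar p$ the invariant law of $P_r$ for $r\equiv1/K$, and let $B$ bound the energy differences. Then
\[
 T\,\bE|\hat\Psi-\Psi|^2\le\frac{2R_*}{1-\eta}+\eta
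\]
as soon as $T$ exceeds a universal polynomial in $K$, $t_{\rm rel}$, $\log(1/\min_x\bar p(x))$, $B$, $e^b$ and $1/\eta$.
\end{corollary}

\begin{proof}
For $r\ge1/\kappa$, the form $\cE_r$ is at least $K/\kappa$ times that of the flat ensemble, and $\bar p/\kappa\le p_r\le K\bar p$. Variances under $p_r$ are thus at most $K$ times those under $\bar p$, so the relaxation time of the lazy chain $P_r$ is at most $\kappa t_{\rm rel}$. By \cite[Theorem 12.4]{LP} one may take $m=\lceil\kappa t_{\rm rel}\log(4\kappa/\min_x\bar p(x))\rceil$ in Theorem \ref{thm:learn}.
\end{proof}

\section{Optimality among Equilibrium Methods}\label{sec:eff}

Let $\cX$ be a compact connected Riemannian manifold without boundary, with $\nu$ its volume measure. Write
\[
 E(x,\lambda)=U(x)+V(x,\lambda),
\]
where $U$ and $V$ are smooth, $V$ is known, and $U$ is available only through the dynamics. The overdamped Langevin dynamics at $\lambda$ has generator $\cA_\lambda=\Delta-\nabla E(\cdot,\lambda)\cdot\nabla$. From now on, except in Proposition \ref{prop:finite}, $R$ and $R_*$ are defined by \eqref{eq:R} with smooth $h$ and
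\[
 \cE_\lambda(h)=p_\lambda(|\nabla h|^2).
\]
The proof of \eqref{eq:dual} is unchanged.

\subsection{An information bound}

Informally, a \emph{method} with budget $T$ runs $n_0$ replicas for time $T/n_0$ each. It may apply additional forces to them and move them to new positions, depending on everything observed so far. It then returns an estimate $\hat\Psi_T$.

Formally, embed $\cX$ isometrically in a Euclidean space. For each $T$, a method consists of a filtered probability space with law $Q$, independent Brownian motions $B^1,\dots,B^{n_0}$ in the ambient space, progressively measurable $\cX$-valued processes $X^1,\dots,X^{n_0}$, and an estimate $\hat\Psi_T$ that is measurable at time $T/n_0$. None of these depends on $U$. The law $Q$ describes the experiment, driven by the noises $\sqrt2B^i$, when the force $-\nabla U$ is absent. By Girsanov's theorem its law in the presence of that force is given by
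\begin{equation}\label{eq:girs}
 \frac{d\bP_U}{dQ}=\exp\Big\{-\sum_i\int_0^{T/n_0}\Big(\frac{\nabla U(X^i_t)\cdot dB^i_t}{\sqrt2}+\frac{|\nabla U(X^i_t)|^2}4dt\Big)\Big\}.
\end{equation}
The mean occupation measure is $\mu_T^U=T^{-1}\bE_U\sum_i\int_0^{T/n_0}\delta_{X_t^i}dt$.

A method is an \emph{equilibrium method} if, for every $U$, all weak limit points of $\mu_T^U$ as $T\to\infty$ are mixtures $p_\rho$ of the corresponding Gibbs measures. The weights $\rho$ may depend on $U$. Long runs at fixed parameters, ergodic versions of simulated tempering and replica exchange, and infinite swapping are of this kind. Fast switching protocols in general are not. The \emph{local risk} of a method at $U$ is
\[
 \lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \sup_{\|U'-U\|_{C^2}\le\delta}T\,\bE_{U'}|\hat\Psi_T-\Psi(U')|^2,
\]
where the supremum is over smooth $U'$.

\begin{lemma}\label{lem:info}
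For every smooth $h:\cX\to\bR^J$, the local risk at $U$ is at least $2s(h)^2/I(h)$, where
\begin{enumerate}
\item[(i)] $I(h)=\max_x|\nabla h(x)|^2$ for an arbitrary method;
\item[(ii)] $I(h)=\max_\lambda\cE_\lambda(h)$ for an equilibrium method;
\item[(iii)] $I(h)=\cE_\rho(h)$ for an equilibrium method whose limit points always have the fixed weights $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the potentials $U+\vartheta\cdot h$ for $\vartheta\in\bR^J$, and mark the corresponding objects by $\vartheta$. Since $\nabla_\vartheta F^\vartheta(\lambda)=p^\vartheta_\lambda(h)$, the divergence of $\vartheta\mapsto\Psi^\vartheta$ is $s^\vartheta(h)$. By \eqref{eq:girs}, the $k$th component of the score is
\[
 -\frac1{\sqrt2}\sum_i\int_0^{T/n_0}\nabla h_k(X^i_t)\cdot dB^{i,\vartheta}_t,
\]
where the $B^{i,\vartheta}$ are independent Brownian motions under $\bP_\vartheta$. The score is centred, with second moment $\frac T2\mu_T^\vartheta(|\nabla h|^2)$. Apply Lemma \ref{lem:vt} with a prior $\pi$ supported in a small ball around the origin. Writing $i(\pi)=\int|\nabla\pi|^2/\pi$, we obtain
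\[
 \sup_{\vartheta\in\operatorname{supp}\pi}T\,\bE_\vartheta|\hat\Psi_T-\Psi^\vartheta|^2
 \ge\frac{\big(\int s^\vartheta(h)\pi(\vartheta)d\vartheta\big)^2}{\frac12\int\mu_T^\vartheta(|\nabla h|^2)\pi(\vartheta)d\vartheta+i(\pi)/T}.
\]
In each of the three cases $\limsup_T\mu_T^\vartheta(|\nabla h|^2)\le I^\vartheta(h)$. Let $T\to\infty$, using Fatou's lemma for the bounded integrand in the denominator. Then shrink the ball, using the continuity of $s^\vartheta(h)$ and $I^\vartheta(h)$ in $\vartheta$.
\end{proof}

\subsection{Attainment of the bound}

Algorithm 1 is applied with the kernels $q_\lambda=e^{\tau\cA_\lambda}$, so that the parameter is resampled at intervals of length $\tau$. Let $\cE^\tau_\lambda$ and $R^\tau$ be the objects of Section \ref{sec:alg} for these kernels. The function $U$ cancels in the weights, so the algorithm is a method in the above sense.

\begin{lemma}\label{lem:tau}
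We have $\tau R^\tau(\rho)\le R(\rho)+C_U\tau$ for all $\rho$ and $\tau>0$, where $C_U$ is bounded on $C^2$-bounded sets of potentials.
\end{lemma}

\begin{proof}
Let $h$ be the smooth solution of $-\operatorname{div}(p_\rho\nabla h)=\sum_\lambda a(\lambda)p_\lambda$, so that $R(\rho)=\cE_\rho(h)$. The functions $\log p_\rho$ and $\nabla\log p_\rho$ are bounded uniformly in $\rho$. The Poincar\'e inequality therefore bounds $\|\nabla h\|_{L^2}$, and the equation then bounds $\|\Delta h\|_{L^2}$. Thus $p_\lambda(|\cA_\lambda h|^2)\le C_U$.

The equation also gives $s(g)=\sum_\lambda\rho(\lambda)p_\lambda(-g\cdot\cA_\lambda h)$ for bounded $g$. By the spectral theorem and the inequality $(1-e^{-y})^{-1}\le1+1/y$,
\begin{align*}
 2p_\lambda(-g\cdot\cA_\lambda h)-\cE^\tau_\lambda(g)
 &\le p_\lambda\big(\cA_\lambda h\cdot(I-e^{\tau\cA_\lambda})^{-1}\cA_\lambda h\big)\\
 &\le\cE_\lambda(h)/\tau+p_\lambda(|\cA_\lambda h|^2).
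\end{align*}
Average over $\lambda$ with weights $\rho$ and take the supremum over $g$.
\end{proof}

\begin{theorem}\label{thm:eff}
Every equilibrium method has local risk at least $2R_*(U)$ at every $U$. Conversely, there are choices $\tau(T)\to0$ and $\eta(T)\to0$, not depending on $U$, for which Algorithm 1 with $f_0=0$ and $N=\lfloor(T/\tau)^{1/4}\rfloor$ is an equilibrium method and
\[
 T\,\bE_U|\hat\Psi_T-\Psi(U)|^2\le2R_*(U)+o(1),
\]
uniformly on $C^2$-bounded sets of potentials. Its local risk is therefore exactly $2R_*(U)$ at every $U$. With the target frozen at $\rho>0$, and suitable $\tau(T)$, the local risk is $2R(\rho)$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{lem:info}(ii) and \eqref{eq:dual}.

For the upper bound, fix $k\ge2$, let $\tau=\eta=1/k$, and let $\|U\|_{C^2}\le k$. The energy differences are bounded by a constant $B$ that depends only on $V$, and $b\le B$. Conjugation by $e^{-E/2}$ transforms $\cA_\lambda$ into $\Delta-|\nabla E|^2/4+\Delta E/2$. By the Feynman--Kac formula and positivity of the heat kernel, $q_\lambda(x,\cdot)\ge c_k\nu$ for some $c_k>0$. All kernels $P_r$ thus have a common mixing time $m_k$. Theorem \ref{thm:learn} and Lemma \ref{lem:tau} provide $T_k$ such that, for $T\ge T_k$,
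\[
 T\,\bE_U|\hat\Psi_T-\Psi(U)|^2\le\frac{2(R_*(U)+C_U/k)}{1-1/k}+\frac1k .
\]
In block $n$, the conditional law of the state and the parameter after $j$ steps is within $2^{-\lfloor j/m_k\rfloor}$ of $r_n(\lambda)p_\lambda(dx)$ in total variation. Under this law the position has distribution $p_{r_n}$ throughout the next interval. After increasing $T_k$, the measure $\mu_T^U$ is therefore within $1/k$ of a mixture. Now choose $k=k(T)\to\infty$ so slowly that $T\ge T_{k(T)}$.

The value of the local risk follows because $R_*$ is continuous in $U$. Indeed, a uniformly small change of $U$ multiplies all the densities $p_\lambda$ by factors close to one. For a frozen target, keep $\eta\le K\min\rho$ fixed and argue in the same way. By Lemma \ref{lem:good} the occupation measure then converges to $p_\rho$, so Lemma \ref{lem:info}(iii) applies.
\end{proof}

On a finite state space, as in \cite{HW}, the same argument determines the risk up to the holding probability. A system is now a pair $(U,\{q_\lambda\})$ with $q_\lambda$ reversible with respect to $p_\lambda$. A method chooses $T$ times, depending on the past, a pair $(x,\lambda)$, and receives a sample from $q_\lambda(x,\cdot)$. It is an equilibrium method if, for all systems near the given one, the limit points of the mean empirical law of these pairs have the form $\rho(\lambda)p_\lambda(x)$. The local risk is defined as before, with the supremum taken over nearby systems.

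\begin{proposition}\label{prop:finite}
If $\cX$ is finite and $q_\lambda(x,x)\ge\alpha>0$ for all $x,\lambda$, then every equilibrium method has local risk at least $2\alpha R_*$, with $R_*$ as in Section \ref{sec:alg}.
\end{proposition}

\begin{proof}
For small $\vartheta$, replace $U$ by $U+\vartheta\cdot h$ and $q_\lambda(x,y)$ by $q_\lambda(x,y)e^{-\vartheta\cdot(h(y)-h(x))/2}$ for $y\ne x$, adjusting the diagonal. This preserves reversibility. With $q=q_\lambda$, the score of one sample at $\vartheta=0$ has second moment
\begin{align*}
 &\frac14\sum_yq(x,y)|h(y)-h(x)|^2+\frac{|\sum_yq(x,y)(h(y)-h(x))|^2}{4q(x,x)}\\
 &\qquad\le\frac{1}{4q(x,x)}\sum_yq(x,y)|h(y)-h(x)|^2,
\end{align*}
by the Cauchy--Schwarz inequality over $y\neq x$. Its mean under $p_\lambda$ is at most $\cE_\lambda(h)/(2\alpha)$. The scores of successive samples are orthogonal, and their conditional second moments are continuous in $\vartheta$. The proof of Lemma \ref{lem:info} gives the bound $2\alpha s(h)^2/\max_\lambda\cE_\lambda(h)$, and \eqref{eq:dual} concludes.
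\end{proof}

In particular, the leading term $2R_*$ in Corollary \ref{cor:poly} is within a factor two of the lower bound for all equilibrium methods.

\section{The Optimal Target for Narrow Windows}\label{sec:narrow}

Keep the Langevin setting. Let $\xi:\cX\to\bT^d=\bR^d/\mathbb Z^d$ be a smooth submersion, with $d\ge2$, and let
\[
 D(x)=\big(\nabla\xi_i(x)\cdot\nabla\xi_j(x)\big)_{i,j\le d}
\]
be its diffusion matrix. The dimension of $\cX$ and the smooth potential $U$ are arbitrary. Let $\cN_S$ be the centred Gaussian density with covariance $S$, wrapped on $\bT^d$. The umbrella windows are given by
\[
 e^{-V(x,\lambda)}=\cN_{\eps\Sigma(\lambda)}(\xi(x)-\lambda),\qquad\lambda\in\bT^d,
\]
where $\Sigma(\lambda)$ is smooth and positive definite. The set $\cL$ contains one point from each cell of a finite partition of $\bT^d$, and a density $\rho$ on $\bT^d$ is identified with the vector of masses of the cells. All limits are taken by first letting the mesh tend to zero and then $\eps\to0$, with everything else fixed. For fixed $\eps$, sums over $\cL$ are Riemann sums of continuous functions, so the computations can be made with $\cL=\bT^d$.

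Let $e^{-\Phi}$ be the density of the image of $e^{-U}\nu$ under $\xi$, and put $\mu=e^{-U+\Phi(\xi)}\nu$. Under $\mu$ the variable $\xi$ is uniform, and the conditional law $\mu_z$ given $\xi=z$ is that of the Gibbs measure of $U$. Define
\begin{align*}
 \gamma&=\log(1/\eps),& v(D,\Sigma)&=\frac1{4\pi\sqrt{\det D}},&&d=2,\\
 \gamma&=\eps^{1-d/2},& v(D,\Sigma)&=\frac1{(4\pi)^{d/2}}\int_0^\infty\frac{dt}{\sqrt{\det(\Sigma+tD)}},&&d\ge3,
\end{align*}
and
\begin{equation}\label{eq:rhostar}
 \bar v(\lambda)=\int v(D(x),\Sigma(\lambda))\,\mu_\lambda(dx),\qquad v_*=\int_{\bT^d}\bar v,\qquad\rho_*=\frac{\bar v}{v_*}.
\end{equation}
In this section constants may depend on $\cX,\xi,U$ and $\Sigma$.

\subsection{Approximate solution of the Poisson equation}

\begin{lemma}\label{lem:param}
There are smooth functions $H_\lambda$ on $\cX$, depending continuously on $\lambda$, with the following properties. For each continuous $\chi>0$ on $\bT^d$, uniformly in $\lambda,\sigma,x$ and smooth $H$,
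\begin{align}
 p_\lambda(H)-\mu(H)&=\mu(\nabla H_\lambda\cdot\nabla H)+o(\gamma^{1/2})\,\mu(|\nabla H|^2)^{1/2},\label{eq:pa}\\
 \mu(\chi(\xi)|\nabla H_\lambda|^2)&=\gamma\,[\chi(\lambda)\bar v(\lambda)+o(1)],\label{eq:pb}\\
 \mu(\chi(\xi)\nabla H_\lambda\cdot\nabla H_\sigma)&\ge-o(\gamma),\label{eq:pc}\\
 \int\chi(\lambda)|\nabla H_\lambda(x)|^2d\lambda&=\gamma\,[\chi(\xi(x))\,v(D(x),\Sigma(\xi(x)))+o(1)].\label{eq:pd}
\end{align}
For fixed $\lambda\ne\sigma$ the left side of \eqref{eq:pc} is $O(1)$.
\end{lemma}

\begin{proof}
\emph{Constant coefficients.} For $D,\Sigma$ in a compact set of positive definite matrices, let
\[
 u(z;D,\Sigma)=\int_0^\infty(\cN_{\eps\Sigma+2tD}(z)-1)\,dt .
\]
By the heat equation, $\operatorname{tr}(D\nabla^2u)=1-\cN_{\eps\Sigma}$. Integration by parts gives
\begin{equation}\label{eq:cross}
 \int_{\bT^d}\nabla u(z)^{\top}D\,\nabla u(z-y)\,dz=\int_0^\infty(\cN_{2\eps\Sigma+2tD}(y)-1)\,dt .
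\end{equation}
The integrand on the right is at least $-1$ and decays exponentially for $t\ge1$. The right side is thus bounded below by a constant. At $y=0$ it equals
\begin{equation}\label{eq:diag}
 (4\pi)^{-d/2}\int_0^1\frac{dt}{\sqrt{\det(\eps\Sigma+tD)}}+O(1)=\gamma\,v(D,\Sigma)+O(1).
\end{equation}

Let $\partial$ denote a derivative of order at most two in the entries of $D$ and $\Sigma$. Each such differentiation produces two spatial derivatives of the Gaussian and a factor at most $C(\eps+t)$. Hence
\[
 |\partial\nabla^ju|\le C+C\int_0^1(\eps+t)^{-(d+j)/2}e^{-|z|^2/(C(\eps+t))}dt,\qquad j=0,1.
\]
With $\varrho=|z|+\sqrt\eps$, this implies
\begin{equation}\label{eq:ubounds}
 |\partial u|\le C\varrho^{3/2-d},\qquad|\partial\nabla u|\le C\varrho^{1-d}.
\end{equation}
Note that $\int\varrho^{1-d}dz\le C$, that $\int\varrho^{2-2d}dz\le C\gamma$, and that $\int\varrho^{\beta+2-2d}dz=o(\gamma)$ for every $\beta>0$. By interpolation, $\|\varrho^{1-d}\|_{L^q}=o(\gamma^{1/2})$ for $1\le q<2$.

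\emph{Proof of \eqref{eq:pa}.} Set
\[
 H_\lambda(x)=u(\xi(x)-\lambda;D(x),\Sigma(\lambda)),\qquad\varrho_\lambda(x)=|\xi(x)-\lambda|+\sqrt\eps .
\]
The chain rule and \eqref{eq:ubounds} give
\begin{equation}\label{eq:chain}
 \nabla H_\lambda=\sum_i\partial_{z_i}u\,\nabla\xi_i+O(\varrho_\lambda^{3/2-d}),\qquad
 \Delta H_\lambda=-\cN_{\eps\Sigma(\lambda)}(\xi-\lambda)+O(\varrho_\lambda^{1-d}).
\end{equation}
We have $p_\lambda=\omega_\lambda\,\cN_{\eps\Sigma(\lambda)}(\xi-\lambda)\,\mu$, where $\omega_\lambda=e^{F(\lambda)-\Phi(\xi)}$. Since $F=\Phi+O(\eps)$, the function $\omega_\lambda$ is bounded in $C^1$ and equals $1+O(\varrho_\lambda)$. Assume without loss of generality that $\mu(H)=0$. By \eqref{eq:chain} and integration by parts,
\[
 p_\lambda(H)=\mu(\omega_\lambda\nabla H_\lambda\cdot\nabla H)+O\big(\mu(\varrho_\lambda^{1-d}|H|)\big).
\]
The norm of $(\omega_\lambda-1)\nabla H_\lambda$ in $L^2(\mu)$ is $o(\gamma^{1/2})$. The Sobolev inequality on $\cX$ gives $\|H\|_{L^{q'}}\le C\|\nabla H\|_{L^2}$ for some $q'>2$. H\"older's inequality with the conjugate exponent $q<2$ then bounds the last term, and \eqref{eq:pa} follows.

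\emph{Proof of the remaining claims.} Fix a small $\delta>0$. If $|\lambda-\sigma|\ge\delta$, then at each point one of $\varrho_\lambda,\varrho_\sigma$ is at least $\delta/2$. The left side of \eqref{eq:pc} is then $O_\delta(1)$.

If $|\lambda-\sigma|<\delta$, the region $|\xi-\lambda|\ge2\delta$ contributes $O_\delta(1)$. Over the remaining ball the submersion is a product, $x=(z,y)$ with $z=\xi(x)$, and $\mu$ has a smooth positive density in these coordinates. Discard the error term of $\nabla H_\lambda$ and $\nabla H_\sigma$ in \eqref{eq:chain}, which costs $o(\gamma)$. Replace $D(z,y)$, $\chi(z)$ and the density by their values at $z=\lambda$, and replace $\Sigma(\sigma)$ by $\Sigma(\lambda)$. By \eqref{eq:ubounds} this changes the integrand by at most $k(\delta)\varrho_\lambda^{1-d}\varrho_\sigma^{1-d}$, where $k(\delta)\to0$ as $\delta\to0$. The integral therefore changes by at most $Ck(\delta)\gamma$. Extend the integration in $z$ to $\bT^d$, at a cost $O_\delta(1)$. What remains is $\chi(\lambda)$ times the $\mu_\lambda$-average of \eqref{eq:cross}, evaluated at $\sigma-\lambda$. This is bounded below by a constant, and for $\sigma=\lambda$ it is given by \eqref{eq:diag}. Letting $\eps\to0$ and then $\delta\to0$ proves \eqref{eq:pb} and \eqref{eq:pc}.

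For \eqref{eq:pd} the point $x$ is fixed. Replace $\chi(\lambda)$ and $\Sigma(\lambda)$ by their values at $\xi(x)$ on the ball $|\lambda-\xi(x)|<\delta$, with the same errors, and apply \eqref{eq:diag}.
\end{proof}

\subsection{The minimax target}

Let $R_{\lambda\sigma}$ denote the function $R$ for $\Psi=F(\lambda)-F(\sigma)$. By Theorem \ref{thm:eff}, $2R_{\lambda\sigma}(\rho)$ is the local risk of AWH with target $\rho$ for this difference.

\begin{theorem}\label{thm:narrow}
In the setting of this section the following statements hold.
\begin{enumerate}
\item[(i)] For every continuous positive probability density $\rho$ on $\bT^d$,
\[
 \max_{\lambda,\sigma\in\cL}2R_{\lambda\sigma}(\rho)=(4+o(1))\,\gamma\,\max_{\lambda\in\bT^d}\frac{\bar v(\lambda)}{\rho(\lambda)} .
\]
The leading term is minimized only by $\rho=\rho_*$, and its minimum is $4\gamma v_*$.
\item[(ii)] Let the loss be the squared error of $F(\lambda)-F(\sigma)$, averaged over $\lambda,\sigma\in\cL$ with weights $\rho_*(\lambda)\rho_*(\sigma)$. Then every equilibrium method has local risk at least $(4-o(1))\gamma v_*$ at $U$.
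\item[(iii)] If $D(x)$ depends on $x$ only through $\xi(x)$, the bound in (ii) holds for every method.
\end{enumerate}
The error terms in (ii) and (iii) do not depend on the method.
\end{theorem}

\begin{proof}
(i) The Gaussian windows form an approximate identity and $\omega_\lambda=1+O(\varrho_\lambda)$. Hence $p_\rho=(\rho(\xi)+o(1))\mu$ uniformly. By \eqref{eq:pa} and the Cauchy--Schwarz inequality,
\[
 R_{\lambda\sigma}(\rho)^{1/2}\le(1+o(1))\,\mu\big(\rho(\xi)^{-1}|\nabla H_\lambda-\nabla H_\sigma|^2\big)^{1/2}+o(\gamma^{1/2}).
\]
Using \eqref{eq:pb} and \eqref{eq:pc} with $\chi=1/\rho$, we obtain, uniformly in $\lambda$ and $\sigma$,
\begin{equation}\label{eq:pair}
 R_{\lambda\sigma}(\rho)\le\gamma\Big[\frac{\bar v(\lambda)}{\rho(\lambda)}+\frac{\bar v(\sigma)}{\rho(\sigma)}+o(1)\Big].
\end{equation}
For fixed $\lambda\ne\sigma$, take
\[
 H_{\lambda\sigma}=\frac{H_\lambda}{\rho(\lambda)}-\frac{H_\sigma}{\rho(\sigma)}.
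\]
By Lemma \ref{lem:param}, both $(p_\lambda-p_\sigma)(H_{\lambda\sigma})$ and $p_\rho(|\nabla H_{\lambda\sigma}|^2)$ have the form of the right side of \eqref{eq:pair}. So \eqref{eq:pair} is an equality for such pairs. Choosing two distinct points near a maximizer of $\bar v/\rho$ proves the formula. Finally, $\max(\bar v/\rho)\ge\int\bar v=v_*$, with equality only for $\rho=\rho_*$.

(ii) The components of $\Psi$ are $\sqrt{\rho_*(\lambda)\rho_*(\sigma)}\,(F(\lambda)-F(\sigma))$. Let $h$ have the components $\sqrt{\rho_*(\lambda)\rho_*(\sigma)}\,H_{\lambda\sigma}$, with $\rho=\rho_*$. The quantity $(p_\lambda-p_\sigma)(H_{\lambda\sigma})/\gamma$ is uniformly bounded and tends to $2v_*$ for $\lambda\ne\sigma$. Therefore
\[
 s(h)=(2+o(1))\gamma v_* .
\]
Bounding a variance by a second moment and applying \eqref{eq:pd}, we get
\begin{equation}\label{eq:cert}
 |\nabla h(x)|^2\le2\int\frac{|\nabla H_\lambda(x)|^2}{\rho_*(\lambda)}d\lambda
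 =2\gamma\Big[\frac{v(D(x),\Sigma(\xi(x)))}{\rho_*(\xi(x))}+o(1)\Big].
\end{equation}
For continuous functions, the mean under $p_\lambda$ converges to the mean under $\mu_\lambda$, uniformly in $\lambda$. Since $\bar v/\rho_*\equiv v_*$, it follows that $\max_\lambda\cE_\lambda(h)\le(2+o(1))\gamma v_*$. Now apply Lemma \ref{lem:info}(ii).

(iii) In this case $v(D(x),\Sigma(\xi(x)))=\bar v(\xi(x))$. The right side of \eqref{eq:cert} is then $(2+o(1))\gamma v_*$ at every point, and Lemma \ref{lem:info}(i) applies.
\end{proof}

The worst pair is at least as hard as the average pair. So no equilibrium method has a smaller worst-case variance, to leading order, than AWH with target $\rho_*$.

\begin{corollary}\label{cor:riemann}
Suppose that $D(x)=g(\xi(x))^{-1}$ for a Riemannian metric $g$ on $\bT^d$. If $d\ge3$, suppose also that $\Sigma=g^{-1}$. Then
\[
 \rho_*\propto\sqrt{\det g}
\]
for every $U$, and AWH with this target has, to leading order, the least worst-case variance among all methods, including nonequilibrium methods with feedback.
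\end{corollary}

\begin{proof}
For $d=2$, $\bar v=\sqrt{\det g}/(4\pi)$. For $d\ge3$, $\bar v=\frac2{d-2}(4\pi)^{-d/2}\sqrt{\det g}$. Apply parts (i) and (iii) of Theorem \ref{thm:narrow}.
\end{proof}

Here $g$ is the inverse of the instantaneous diffusion matrix, whereas in \cite{LLH18} the metric is estimated from time correlations. The corollary concerns the rule, not that estimator. When $D$ depends on the other degrees of freedom, or when $d\ge3$ and the windows have another shape, the rule is to be replaced by \eqref{eq:rhostar}.

\subsection{Failure of the local rule for tempering}

Theorem \ref{thm:narrow} gives a local formula because the variance is dominated by the immediate neighbourhood of each window. Without this feature, a local rule can be far from optimal. For $E(x,\lambda)=\lambda V_0(x)$, the friction coefficient of \cite{SC} is the integrated autocovariance of $V_0$ at fixed $\lambda$, that is,
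\[
 \zeta(\lambda)=\sup_H\frac{\operatorname{Cov}_{p_\lambda}(V_0,H)^2}{\cE_\lambda(H)} .
\]
Sampling uniformly in thermodynamic length means taking $\rho\propto\sqrt\zeta$.

\begin{proposition}\label{prop:example}
There is a smooth $V_0$ on $\bR/\mathbb Z$ with the following property. For $\cL=\{0,1,\dots,\beta\}$, $\Psi=F(\beta)-F(0)$ and all large integers $\beta$, we have $R_*\le1$, while $R(\rho)\ge e^{\beta/3}$ for $\rho\propto\sqrt\zeta$.
\end{proposition}

\begin{proof}
Let $V_0$ have two wells, with minima $0$ and $1$, separated on both sides by barriers of height $6$. Since $p_0$ is uniform,
\[
 |p_\beta(H)-p_0(H)|\le\int|H'|\le\cE_0(H)^{1/2},
\]
so $R_*\le1$. Choose a smooth $h$ with values in $[0,1]$ that equals one at the bottom of the shallow well, with $V_0\ge1$ on the support of $h$ and $V_0\ge5$ on the support of $h'$. Since $ce^{-\lambda/4}\le\int e^{-\lambda V_0}\le1$,
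\[
 \cE_\lambda(h)\le Ce^{-19\lambda/4},\qquad ce^{-5\beta/4}\le p_\beta(h)\le Ce^{-3\beta/4}.
\]
As $p_\beta(V_0)\to0$, we have $\operatorname{Cov}_{p_\beta}(V_0,h)\ge p_\beta(h)/2$ for large $\beta$. Hence $\zeta(\beta)\ge ce^{2\beta}$. Comparison with the Poincar\'e inequality for the uniform law gives $\zeta(\lambda)\le Ce^{6\lambda}$.

Consequently $\rho(\lambda)\le Ce^{-\beta/2}$ for $\lambda\le\beta/6$, while $\cE_\lambda(h)\le Ce^{-\beta/2}$ for $\lambda>\beta/6$. Thus $\cE_\rho(h)\le C\beta e^{-\beta/2}$. Since $s(h)\to-p_0(h)\ne0$, the claim follows from \eqref{eq:R}.
\end{proof}

\appendix
\section{Two Inequalities}

The first inequality is a form of the Hoeffding inequality of \cite{GO}, and the second is a form of the van Trees inequality \cite{GL}. Their short proofs are included.

\begin{lemma}\label{lem:hoeff}
Let $\{X_j\}$ be a Markov chain with invariant law $\pi$ and mixing time at most $m$, and let $|g|\le1$. There is an absolute constant $C$ such that, for any initial state, $n\geq1$ and $t>0$,
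\[
 \bP\Big(\Big|\frac1n\sum_{j<n}g(X_j)-\pi(g)\Big|\ge t\Big)\le Ce^{-nt^2/(Cm^2)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:decay}, the Poisson equation for $g-\pi(g)$ has a solution bounded by $8m$. The centred sum is therefore a martingale with increments bounded by $16m$, plus a term bounded by $16m$. If $nt\ge32m$, apply Azuma's inequality. Otherwise the bound is trivial for large $C$.
\end{proof}

\begin{lemma}\label{lem:vt}
Let $\bP_\vartheta$, $\vartheta\in\bR^J$ near the origin, have positive densities $L_\vartheta$ with respect to a fixed law, continuously differentiable in $\vartheta$. Suppose that the scores $S_\vartheta=\nabla\log L_\vartheta$ are centred and have bounded second moments. Let $\Psi^\vartheta\in\bR^J$ be smooth in $\vartheta$, and let $\pi$ be a smooth probability density, compactly supported in this neighbourhood, with $i(\pi)=\int|\nabla\pi|^2/\pi<\infty$. Then every estimator satisfies
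\[
 \int\bE_\vartheta|\hat\Psi-\Psi^\vartheta|^2\pi(\vartheta)d\vartheta\ge
 \frac{\big(\int\operatorname{div}\Psi^\vartheta\,\pi(\vartheta)d\vartheta\big)^2}{\int\bE_\vartheta|S_\vartheta|^2\pi(\vartheta)d\vartheta+i(\pi)} .
\]
\end{lemma}

\begin{proof}
By projecting onto a ball that contains the relevant values of $\Psi^\vartheta$, we may assume that $\hat\Psi$ is bounded. Integration by parts in $\vartheta$ gives
\[
 \int\bE_\vartheta\big[(\hat\Psi-\Psi^\vartheta)\cdot(S_\vartheta+\nabla\log\pi)\big]\pi\,d\vartheta=\int\operatorname{div}\Psi^\vartheta\,\pi\,d\vartheta .
\]
Apply the Cauchy--Schwarz inequality and use $\bE_\vartheta S_\vartheta=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLSV} M.~Chak, T.~Leli\`evre, G.~Stoltz and U.~Vaes. Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744, 2023.

\bibitem{DLPD} P.~Dupuis, Y.~Liu, N.~Plattner and J.~D. Doll. On the infinite swapping limit for parallel tempering. \emph{Multiscale Model. Simul.}, 10:986--1022, 2012.

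\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{GM} A.~Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.}, 13:163--185, 1998.

\bibitem{GBS} A.~Ghosh, S.~Boyd and A.~Saberi. Minimizing effective resistance of a graph. \emph{SIAM Rev.}, 50:37--66, 2008.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{Gly} P.~W. Glynn. Likelihood ratio gradient estimation for stochastic systems. \emph{Commun. ACM}, 33(10):75--84, 1990.

\bibitem{GO} P.~W. Glynn and D.~Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56:143--146, 2002.

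\bibitem{GW} P.~E. Greenwood and W.~Wefelmeyer. Efficiency of empirical estimators for Markov chains. \emph{Ann. Statist.}, 23:132--143, 1995.

\bibitem{HT} A.~M. Hahn and H.~Then. A characteristic of Bennett's acceptance ratio method. arXiv:0904.0625, 2009.

\bibitem{HW} H.~Hult and G.-J. Wu. Almost sure convergence of the accelerated weight histogram algorithm. arXiv preprint, September 2021.

\bibitem{Kong} A.~Kong, P.~McCullagh, X.-L. Meng, D.~Nicolae and Z.~Tan. A theory of statistical models for Monte Carlo integration. \emph{J. R. Stat. Soc. B}, 65:585--604, 2003.

\bibitem{LSW} H.~Lee, M.~Santana-Gijzen and J.~Weare. Sampling with collective variables: relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717, 2026.

\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. Second edition, American Mathematical Society, 2017.

\bibitem{Lid} J.~Lidmar. Improving the efficiency of extended ensemble simulations: the accelerated weight histogram method. \emph{Phys. Rev. E}, 85:056708, 2012.

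\bibitem{LLH14} V.~Lindahl, J.~Lidmar and B.~Hess. Accelerated weight histogram method for exploring free energy landscapes. \emph{J. Chem. Phys.}, 141:044110, 2014.

\bibitem{LLH18} V.~Lindahl, J.~Lidmar and B.~Hess. Riemann metric approach to optimal sampling of multidimensional free-energy landscapes. \emph{Phys. Rev. E}, 98:023312, 2018.

\bibitem{MP} E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 19:451--458, 1992.

\bibitem{Mic} G.~Micaletto. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.

\bibitem{TSS} C.~Predescu, M.~Snarski, A.~Robinson-Mosher, D.~Sritharan, T.~Szalay and D.~E. Shaw. Times Square sampling: an adaptive algorithm for free energy estimation. arXiv:2112.05109, 2021.

\bibitem{She} D.~K. Shenfeld, H.~Xu, M.~P. Eastwood, R.~O. Dror and D.~E. Shaw. Minimizing thermodynamic length to select intermediate states for free-energy calculations and replica-exchange simulations. \emph{Phys. Rev. E}, 80:046705, 2009.

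\bibitem{SC} D.~A. Sivak and G.~E. Crooks. Thermodynamic metrics and optimal paths. \emph{Phys. Rev. Lett.}, 108:190602, 2012.

\bibitem{Tan} Z.~Tan. Optimally adjusted mixture sampling and locally weighted histogram analysis. \emph{J. Comput. Graph. Statist.}, 26:54--65, 2017.

\bibitem{THT} S.~Trebst, D.~A. Huse and M.~Troyer. Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. \emph{Phys. Rev. E}, 70:046701, 2004.

\bibitem{WAS} R.~J. Webber, D.~Aristoff and G.~Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899, 2020.

\bibitem{Wynn} H.~P. Wynn. The sequential generation of $D$-optimum experimental designs. \emph{Ann. Math. Statist.}, 41:1655--1664, 1970.

\end{thebibliography}

\end{document}
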